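# A Short Proof of Near Optimality for Networks of Heuristic Rational Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in a network are activated uniformly at random and play actions that minimize a local cost on average. Eksin and Ribeiro showed that, if the global cost is smooth and strongly convex and the errors have bounded conditional variance, the best optimality gap is in the limit almost surely no larger than an explicit constant. This theorem is proved here, with the same constant, from one feasible comparison point and one telescoping sum. The proof covers convex constraints on each agent, uses no martingale theorem, and gives a rate. Under bounded increments, a short proof of an exponential bound on excursions is also given. The exponent printed in the original excursion theorem is shown to be false in general. The one proved here is at least as large as the exponent that the original argument supports.**

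***Index Terms*—Coordinate descent, convergence, distributed optimization, drift analysis.**

## I. Introduction

Distributed network optimization describes agents that lower a global cost by reacting to their neighbors. In social and biological networks these reactions are seldom exact. Eksin and Ribeiro [1] therefore introduced *heuristic rational* agents, whose random actions are optimal in expectation. Their main theorem [1, Theorem 1] concerns smooth, strongly convex costs, uniform activation, and errors of bounded conditional variance. It states that the limit of the best optimality gap is almost surely at most a constant proportional to that variance. A companion result [1, Theorem 2] bounds excursions above this level when the gap has bounded increments.

The proof in [1] first shows that the gap contracts in expectation up to a noise term. Contractions of this kind are well known for randomized coordinate descent [2]–[5], including exact block minimization [6] and inexact updates that never increase the cost [7]. The short treatment in [5] minimizes a quadratic model and applies the Polyak–Łojasiewicz inequality, or a proximal version of it when there are constraints. The second half of the proof in [1] raises the target level by a slack parameter, applies the supermartingale convergence theorem, identifies the limit, and removes the slack. Foster's criterion [8], in the form of the additive drift theorem [9], can replace the convergence theorem, but still requires the slack.

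The goal of this paper is a proof that needs less than either route. We compare the rational action with a single feasible point, so that no model is minimized and no Polyak–Łojasiewicz inequality is needed. We then sum the resulting inequality at the target level itself, so that no slack, hitting time estimate, or martingale theorem is needed. The whole argument has four displayed steps, in place of (20)–(42) of [1].

Both steps have antecedents. Comparison with a point on the segment to the minimizer appears in [3, Lemmas 3 and 5], where it bounds the minimum of a proximal model. Averaging over the blocks of an arbitrary direction appears in [4, Lemma 2]. Truncation by an indicator of the best gap comes from [1], and telescoping a truncated process is the elementary proof of the additive drift theorem [9, Theorem 1]. Our contribution is to combine these ideas so that the intermediate results become unnecessary.

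We begin with the model (Section II) and then prove the main theorem (Theorem 1 in Section III). The excursion bound follows, with a corrected exponent (Theorem 2 in Section IV). Examples show that the near optimality level is attained, that the correction is necessary, and that the variance bound must be conditional (Section V). Section VI concludes.

## II. Heuristic Rational Updates

Consider $N$ agents on a symmetric graph, and let $n(i)$ be the set of neighbors of agent $i$. Agent $i$ controls a variable $\mathbf x_i$ in a convex set $\mathcal X_i\subseteq\mathbb R^n$, and $\mathcal X:=\prod_i\mathcal X_i$. Given convex functions $f_{0i}$ and $f_{ij}$ with $f_{ij}(\mathbf x_i,\mathbf x_j)=f_{ji}(\mathbf x_j,\mathbf x_i)$, the local and global costs are

$$
\begin{aligned}
f_i(\mathbf x_i,\mathbf x_{n(i)})&:=f_{0i}(\mathbf x_i)+\sum_{j\in n(i)}f_{ij}(\mathbf x_i,\mathbf x_j),\\
f(\mathbf x)&:=\sum_i f_{0i}(\mathbf x_i)+\frac12\sum_i\sum_{j\in n(i)}f_{ij}(\mathbf x_i,\mathbf x_j).
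\end{aligned}\tag{1}
$$

The *rational action* of agent $i$ minimizes $f_i$ over $\mathcal X_i$ with the other variables fixed. Since $f-f_i$ does not depend on $\mathbf x_i$, it also minimizes $f$ over that block. As in [1], rational actions and a global minimizer $\mathbf x^*\in\mathcal X$ are taken to exist.

Let $\mathbf x(k)\in\mathcal X$ be the configuration after $k$ activations. We fix $\mathbf x(0)$, since a random start is handled by conditioning on it. At step $k+1$, a single agent $i_{k+1}$ changes its variable. We write $\mathbb E_k$ and $\mathrm P_k$ for expectation and probability given the history through step $k$.

*Definition 1:* Let $\mathbf z^i(k)$ be the configuration obtained from $\mathbf x(k)$ when agent $i$ plays its rational action. The updates are heuristic rational if the errors $\mathbf e(k+1):=\mathbf x(k+1)-\mathbf z^{i_{k+1}}(k)$ satisfy

$$\mathbb E_k[\mathbf e(k+1)\mid i_{k+1}]=\mathbf 0.\tag{2}$$

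This includes the rules of [1], which are unbiased and depend on the past only through the neighbors' current variables. The quantities of interest are the optimality gap and its running minimum,

$$F_k:=f(\mathbf x(k))-f(\mathbf x^*)\ge0,\qquad F_k^{\rm best}:=\min_{0\le l\le k}F_l.\tag{3}$$

We use the notation $a^+:=\max(a,0)$ and $a^-:=\max(-a,0)$.

## III. Near Optimality

The assumptions are those of [1].

**(A1) Strong convexity.** For some $m>0$ and all $\mathbf x,\mathbf y\in\mathcal X$,
$$f(\mathbf y)\ge f(\mathbf x)+\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)+\tfrac m2\|\mathbf y-\mathbf x\|^2.$$

**(A2) Lipschitz gradients.** For some $M>0$ and all $\mathbf x,\mathbf y\in\mathcal X$,
$$f(\mathbf y)\le f(\mathbf x)+\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)+\tfrac M2\|\mathbf y-\mathbf x\|^2.$$

**(A3) Random activation.** $\mathrm P_k(i_{k+1}=i)=1/N$ for all $i$ and $k$.

**(A4) Bounded variance.** $\mathbb E_k\|\mathbf e(k+1)\|^2\le\sigma^2$ for all $k$.

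The conditioning in (A4) is not displayed in [1, (18)], but it is used to bound [1, (31)], and the theorem fails without it (Section V-C). We exclude the trivial case in which $\mathcal X$ is a single point, so that (A1) and (A2) give $m\le M$. Set

$$\beta:=\frac{m}{MN},\qquad b:=\frac{M\sigma^2}{2\beta}.\tag{4}$$

The following lemma shows that a gap above $b$ decreases on average.

*Lemma 1:* For heuristic rational updates satisfying (A1)–(A4),

$$\mathbb E_k[F_{k+1}]\le F_k-\beta(F_k-b).\tag{5}$$

*Proof:* Write $\mathbf x=\mathbf x(k)$ and $\mathbf z^i=\mathbf z^i(k)$. Apply (A2) at $\mathbf z^{i_{k+1}}$ with $\mathbf y=\mathbf x(k+1)$. The linear term has mean zero by (2), so (A3) and (A4) give

$$\mathbb E_k[f(\mathbf x(k+1))]\le\frac1N\sum_i f(\mathbf z^i)+\beta b.\tag{6}$$

Let $\mathbf d:=\mathbf x^*-\mathbf x$, and let $\mathbf d^i$ be $\mathbf d$ with all blocks but the $i$th set to zero. Since $\mathcal X_i$ is convex and $m\le M$, agent $i$ could move the network to $\mathbf x+(m/M)\mathbf d^i$. Its rational action is at least as good, so (A2) gives

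$$f(\mathbf z^i)\le f\Big(\mathbf x+\frac mM\mathbf d^i\Big)\le f(\mathbf x)+\frac mM\Big[\nabla f(\mathbf x)^T\mathbf d^i+\frac m2\|\mathbf d^i\|^2\Big].\tag{7}$$

The brackets sum over $i$ to

$$\nabla f(\mathbf x)^T\mathbf d+\frac m2\|\mathbf d\|^2\le f(\mathbf x^*)-f(\mathbf x)=-F_k,\tag{8}$$

where the inequality is (A1). Thus the average in (6) is at most $f(\mathbf x)-\beta F_k$, which proves (5). ∎

In particular, every $F_k$ has finite mean. The main theorem follows by summing (5) for as long as the gap has stayed above $b$.

*Theorem 1:* For heuristic rational updates satisfying (A1)–(A4),

$$\lim_{k\to\infty}F_k^{\rm best}\le b=\frac{M\sigma^2}{2\beta}\quad\text{a.s.}\tag{9}$$

Moreover, $\sum_{k\ge0}\mathbb E[(F_k^{\rm best}-b)^+]\le F_0/\beta$, and $\liminf_k F_k\le b$ almost surely.

*Proof:* Let $I_k$ be the indicator of $\{F_k^{\rm best}>b\}$. Using $I_{k+1}\le I_k$, then (5) and $F_k\ge F_k^{\rm best}$, we get

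$$\mathbb E[I_{k+1}F_{k+1}]\le\mathbb E[I_kF_{k+1}]\le\mathbb E[I_kF_k]-\beta\,\mathbb E[(F_k^{\rm best}-b)^+].\tag{10}$$

Summing over $k$ bounds the series by $F_0/\beta$. Each of its infinitely many terms is at least $\mathbb E[(\lim_lF_l^{\rm best}-b)^+]$. That number is therefore zero, which is (9). Starting the same argument at any step $j$ gives $\inf_{k\ge j}F_k\le b$ almost surely, and hence the last claim. ∎

Statement (9) is [1, Theorem 1]. The last claim says that, almost surely, for every $\varepsilon>0$ the gap is below $b+\varepsilon$ infinitely often. Since the terms of the series are nonincreasing, we also have the rate

$$\mathbb E[(F_k^{\rm best}-b)^+]\le\frac{F_0}{\beta(k+1)}.\tag{11}$$

*Remark 1:* Steps (22) and (29) of [1] treat the block minimization as unconstrained, and step (27) uses a Hessian. Step (22) fails, for example, for $f(x)=x^2$ on $[1,2]$ at $x=1$. The proof above uses only feasible points and first derivatives, so it covers the constrained model as stated.

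*Remark 2:* Suppose that (A3) is weakened to $\mathrm P_k(i_{k+1}=i)\ge q>0$. The decrements $f(\mathbf x)-f(\mathbf z^i)$ are nonnegative, so their mean is at least $q$ times their sum. Lemma 1 and Theorem 1 then hold with $\beta=qm/M$, as anticipated in [1, Remark 3].

## IV. Excursions From Near Optimality

Let $\sigma>0$, and suppose that $F_k=(1+\rho)b$ for some $\rho>0$. The excursion starting at step $k$ has length $L:=\min\{l>0:F_{k+l}<F_k\}$, which is almost surely finite by Theorem 1. Its worst gap is $F_k^\dagger:=\max_{0\le l\le L}F_{k+l}$. As in [1], we add one assumption.

**(A5) Bounded increments.** For some $\kappa>0$ and all $j$, $|F_{j+1}-F_j|\le\kappa$ almost surely.

*Theorem 2:* Consider heuristic rational updates satisfying (A1)–(A5). Suppose that $F_k=(1+\rho)b$ with $\rho>0$, and put $\mu:=\rho M\sigma^2/2$. For every $\gamma$,

$$\mathrm P(F_k^\dagger\ge\gamma\mid F_k)\le e^{-c(\gamma-F_k)}\tag{12}$$

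whenever $c\ge0$ and $\tanh(c\kappa/2)\le\mu/\kappa$. In particular, (12) holds with $c=2\mu/\kappa^2=\rho M\sigma^2/\kappa^2$.

Like [1], we use an exponential transform and bound it by a chord, a classical device [10], [11]. A backward induction of the kind familiar from gambling theory [12] then replaces optional stopping. Throughout, we condition on the history through step $k$, so that $F_k$, $\mu$, and $c$ are constants.

*Lemma 2:* In the setting of Theorem 2, let $j\ge k$ and $\Delta:=F_{j+1}-F_j$. On the event $\{F_j\ge F_k\}$ we have $\mathbb E_j[e^{c\Delta}]\le1$.

*Proof:* On this event, (5) gives $\mathbb E_j[\Delta]\le-\mu$. By convexity on $[-\kappa,\kappa]$, we have $e^{c\Delta}\le\cosh(c\kappa)+(\Delta/\kappa)\sinh(c\kappa)$. Since $\cosh u=1+\tanh(u/2)\sinh u$, it follows that

$$\mathbb E_j[e^{c\Delta}]\le1+\big[\tanh(c\kappa/2)-\mu/\kappa\big]\sinh(c\kappa)\le1.\qquad∎$$

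*Proof of Theorem 2:* Fix a horizon $K\ge k$. For $k\le j\le K+1$, let $A_j$ be the event that some $l\in[j,K]$ has $F_l\ge\gamma$ and $F_j,\dots,F_l\ge F_k$. We show by backward induction that

$$\mathrm P_j(A_j)\le e^{-c(\gamma-F_j)}.\tag{13}$$

This holds for $j=K+1$ because $A_{K+1}$ is empty. Let $j\le K$. If $F_j<F_k$, the left side is zero. If $F_j\ge\gamma$, the right side is at least one. Otherwise $A_j$ occurs exactly when $A_{j+1}$ does, and the induction hypothesis and Lemma 2 give

$$\mathrm P_j(A_j)\le\mathbb E_j[e^{-c(\gamma-F_{j+1})}]\le e^{-c(\gamma-F_j)}.$$

Take $j=k$ and let $K\to\infty$. Averaging over histories with the given $F_k$ yields (12). The choice $c=2\mu/\kappa^2$ is admissible because $\tanh u\le u$ for $u\ge0$. ∎

*Remark 3:* The argument in [1] applies its Lemma 2 with drift $\mu$, which gives the exponent $2\mu/(\mu^2+\kappa^2)$. Theorem 2 covers this value, and also the larger range noted at the end of the proof of that lemma. However, [1, Theorem 2] is printed with $2\mu$ in place of $\mu$, that is, with

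$$c_{\rm pr}=\frac{2\rho M\sigma^2}{(\rho M\sigma^2)^2+\kappa^2}.\tag{14}$$

With this exponent the statement is false in general (Section V-B).

*Remark 4:* The printed exponent is valid if $\rho\ge2$ or $\kappa\ge4M\sigma^2$. To see this, work on $\{F_j\ge F_k\}$ and let $\mathbf z=\mathbf z^{i_{j+1}}(j)$. Both $f(\mathbf x(j))$ and $f(\mathbf x(j+1))$ are at least $f(\mathbf z)$. Hence $\Delta^+\le f(\mathbf x(j+1))-f(\mathbf z)$, and (6) gives $\mathbb E_j[\Delta^+]\le\beta b$. Together with $\mathbb E_j[\Delta]\le-\rho\beta b$, this yields $\mathbb E_j[\Delta^-]\ge(1+\rho)\mathbb E_j[\Delta^+]$.

For $c\ge0$ and $r=e^{c\kappa}$, the chords over $[-\kappa,0]$ and $[0,\kappa]$ give

$$e^{c\Delta}\le1+\frac{r-1}{r\kappa}\,(r\Delta^+-\Delta^-).$$

Thus Lemma 2, and with it (12), also holds whenever $0\le c\kappa\le\ln(1+\rho)$. Finally, $c_{\rm pr}\kappa\le\min\{1,\,2\rho M\sigma^2/\kappa\}$. Under either stated condition, this is at most $\min\{1,\rho/2\}\le\ln(1+\rho)$.

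## V. Examples

All three examples use $\mathcal X_i=\mathbb R$, $f_{0i}(x_i)=x_i^2$, $f_{ij}=0$, and independent uniform activations. Then $m=M=2$, $\beta=1/N$, and $b=N\sigma^2$, and every rational action is zero.

### A. The Near Optimality Level Is Attained

Let each active agent play $\pm1$ with equal probability, so that $\sigma^2=1$. If all agents start at $1$, then $F_k=N=b$ for every $k$. The level in (9) therefore cannot be lowered in general, and the inequality cannot be made strict.

### B. The Printed Excursion Exponent Fails

Keep the same rule, and let $N$ be a multiple of three. Start $N/3$ agents at $0$ and the rest at $\sqrt2$. Then $F_0=4N/3$ and $\rho=1/3$. Each update changes some $x_i^2\in\{0,1,2\}$ to $1$, so (A1)–(A5) hold with $\kappa=1$. Formula (14) gives $c_{\rm pr}=12/13$.

Let $S_l$ be the walk started at zero that moves up by one when the active agent is one that started at $0$, and down by one otherwise. Its steps are independent, with probabilities $1/3$ and $2/3$. By the gambler's ruin formula, it reaches an integer $h\ge1$ before $-1$ with probability $1/(2^{h+1}-1)$.

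We have $F_l-F_0=S_l$ until some agent is activated a second time. Over any fixed horizon, the probability of such a repetition tends to zero as $N\to\infty$. Letting first $N$ and then the horizon grow gives

$$\liminf_{N\to\infty}\mathrm P(F_0^\dagger\ge F_0+h)\ge\frac1{2^{h+1}-1}.\tag{15}$$

For $h=3$ the right side is $1/15>0.066$, while the printed bound is $e^{-36/13}<0.063$. The printed bound therefore fails for all large $N$ in this family.

Here Theorem 2 allows exactly the exponents $0\le c\le\ln2$. Taking $h$ large in (15) shows that no larger exponent is valid for the whole family.

### C. The Variance Bound Must Be Conditional

Take two neighboring agents with $\mathbf x(0)=(0,2)$. An active agent plays $0$ if its neighbor is at $0$, and otherwise plays $\pm1$ with equal probability. This rule is heuristic rational.

If agent 2 moves first, the network stays at $(0,0)$ and all errors vanish. If agent 1 moves first, every error has norm one and $F_k\ge2$ for all $k$. The unconditional mean squared error is thus $1/2$ at every step. Using this value for $\sigma^2$ would give $b=1$, and (9) would fail with probability $1/2$.

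## VI. Conclusion

Under (A1)–(A4), the near optimality theorem of Eksin and Ribeiro follows from two observations. A rational agent does at least as well as one that moves a fraction $m/M$ of the way to its globally optimal value. The resulting expected decreases, summed while the gap remains above $b$, cannot exceed the initial gap. With bounded increments, the same one-step inequality gives the exponential excursion bound, with a corrected exponent.

## References

Numbered statements in [3], [4], [6], and [9] refer to the arXiv versions.

[1] C. Eksin and A. Ribeiro, "Distributed network optimization with heuristic rational agents," *IEEE Trans. Signal Process.*, vol. 60, no. 10, pp. 5396–5411, 2012.

[2] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, no. 2, pp. 341–362, 2012.

[3] P. Richtárik and M. Takáč, "Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function," *Math. Program.*, vol. 144, pp. 1–38, 2014, arXiv:1107.2848.

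[4] Z. Lu and L. Xiao, "On the complexity analysis of randomized block-coordinate descent methods," *Math. Program.*, vol. 152, pp. 615–642, 2015, arXiv:1305.4723.

[5] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, arXiv:1608.04636.

[6] S. Chewi, *Lectures on Optimization*, 2026, arXiv:2605.07006, Theorem 11.5.

[7] R. Tappenden, P. Richtárik, and J. Gondzio, "Inexact coordinate descent: Complexity and preconditioning," 2013, arXiv:1304.5530.

[8] F. G. Foster, "On the stochastic matrices associated with certain queuing processes," *Ann. Math. Statist.*, vol. 24, no. 3, pp. 355–360, 1953.

[9] J. Lengler, "Drift analysis," 2017, arXiv:1712.00964.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

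[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, pp. 502–525, 1982.

[12] L. E. Dubins and L. J. Savage, *How to Gamble If You Must: Inequalities for Stochastic Processes*. New York: McGraw-Hill, 1965.
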